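# Exact Worst-Case Limits of Interference Pricing and Power Control in Multi-channel Wireless Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how closely power control can approach the maximum total utility of a wireless network with arbitrary channel gains and positive minimum powers. For a nondecreasing concave utility $u$, let $\Delta(u)$ be the largest gap between $u$, drawn against SINR in decibels, and its concave envelope. If $u$ is Lipschitz on that scale, then exchanging one interference price per channel, computed from the envelope, loses at most $\Delta(u)+\varepsilon$ per user. The number of rounds depends on the dynamic range of the powers, but not on the gains or the number of users $M$. Conversely, no algorithm with $o(\log M)$ rounds of communication between interfering users guarantees a constant below $\Delta(u)$ for every dynamic range, even with identical users and unlimited messages and computation.

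For centralized algorithms we prove a dichotomy: for every twice continuously differentiable utility, power control is either convex in the logarithms of the powers or NP-hard to approximate. With two or more channels, and allowing heavily weighted auxiliary users of zero gap, it is NP-hard to improve on the sum of the gaps by any constant factor. Finally, for sum-rate maximization with minimum SINR $\gamma_0$, the loss $\log(1+1/\gamma_0)$ per user of the high-SINR approximation is the best possible in polynomial time, assuming the Unique Games Conjecture and P $\ne$ NP.

## 1 Introduction

When wireless links share spectrum, each transmitter's choice of power affects the others, and a large network has to coordinate these choices without a central controller. Huang, Berry and Honig [1, 2] proposed that each receiver announce a price for interference on each channel, and that each transmitter weigh its own utility against the resulting charges. Their global optimality results for arbitrary gains require a coefficient of relative risk aversion of at least one. Shannon rates fail this condition, although pricing performed well for them in simulations.

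This leaves two basic questions. Is the risk aversion threshold a limitation of pricing, or of power control itself? And below the threshold, what is the best performance that a scalable algorithm can guarantee?

We answer both in terms of one number. Write a utility $u$ as a function of log-SINR and replace it by its concave envelope. Borrowing a term from auction theory [3], we call this *ironing*. The *gap* $\Delta(u)$ is the largest amount by which ironing raises the utility. For the utilities in [1], it vanishes exactly when relative risk aversion is everywhere at least one.

In related work, convergence of pricing to stationary points was established for broader classes of utilities using sequential [4] or damped [5] updates. Those results do not bound the distance to the global optimum. Convexity in logarithmic variables and the high-SINR approximation are studied in [6, 7, 8]. Luo and Zhang [9] and Liu [10] classified the complexity of four particular rate-based objectives, without minimum powers. To our knowledge, neither a classification of all smooth utilities nor the exact thresholds below were known.

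Several of our tools are standard. Bounding a loss by the distance to a concave envelope is classical [11], and our power update is a conditional gradient step [12]. Lower bounds from locally indistinguishable graphs go back at least to Linial [13]. The closest result in spirit is due to Yoshida [14], who showed that a linear programming relaxation determines what constant-time algorithms achieve for bounded-degree constraint satisfaction.

Our results concern worst-case gains, and allow per-channel power limits with positive minima.

- Pricing with ironed utilities loses at most $\Delta(u)+\varepsilon$ per user, for utilities that are Lipschitz in log-SINR. For a fixed dynamic range, the number of rounds is independent of the network (Theorem 2).
- For every concave utility and every $c<\Delta(u)$, there is a fixed dynamic range for which a loss of $c$ requires $\Omega(\log M)$ rounds. No complexity assumption is needed (Theorem 3).
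- Every twice continuously differentiable utility with $\Delta(u)>0$ makes power control NP-hard to approximate, even with identical users (Theorem 4). With at least two channels and auxiliary users of zero gap, the sum of the gaps is the exact threshold (Theorem 5).
- For single-channel Shannon rates, we obtain the exact distributed limit when SINRs lie in $[1/S,S]$ (Corollary 6). Under the Unique Games Conjecture, we also obtain the exact centralized limit under a minimum SINR constraint (Theorem 7).

## 2 System Model

There are $M$ users, each a transmitter-receiver pair, and $K$ channels. The SINR of user $i$ on channel $k$ is

$$\gamma_i^k=\frac{h_{ii}^kp_i^k}{n_i^k+I_i^k},\qquad I_i^k=\sum_{j\ne i}h_{ji}^kp_j^k,$$

where $h_{ii}^k,n_i^k>0$ and $h_{ji}^k\ge0$. We say that $i$ *hears* $j$ if $h_{ji}^k>0$ for some $k$. User $i$ chooses its powers from the nonempty set

$$\mathcal P_i=\Big\{p_i:\ P_i^{k,\min}\le p_i^k\le P_i^{k,\max}\ \ \forall k,\ \ \sum_kp_i^k\le P_i^{\max}\Big\},\qquad P_i^{k,\min}>0 .$$

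This is the model of [1] with spectral masks added. A power is *pinned* if its two limits coincide. The *dynamic range* is $D=\max_{i,k}\log(P_i^{k,\max}/P_i^{k,\min})$. Logarithms are natural unless marked otherwise, and scalar operations act on vectors coordinatewise.

A *utility* is a nondecreasing concave function $u:(0,\infty)^K\to\mathbb R$. It need not be a sum over channels. The problem is

$$U^*=\max_{p_i\in\mathcal P_i\ \forall i}U(p),\qquad U(p)=\frac1M\sum_iu_i(\gamma_i(p)).\tag{P1}$$

The *loss* of a feasible profile $p$ is $U^*-U(p)$.

Put $\phi(s)=u(e^s)$ for $s\in\mathbb R^K$. The ironed utility and the gap are

$$\hat\phi(s)=\sup\Big\{\sum_r\lambda_r\phi(s+z_r):\ \sum_r\lambda_rz_r=0\Big\},\qquad \Delta(u)=\sup_s\big(\hat\phi(s)-\phi(s)\big)\in[0,\infty],$$

where $\lambda$ ranges over finite probability vectors. For $K=1$ and smooth $u$ with $u'>0$,

$$\phi''(\log\gamma)=\gamma u'(\gamma)\,(1-G(\gamma)),$$

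where $G(\gamma)=-\gamma u''(\gamma)/u'(\gamma)$ is the coefficient of relative risk aversion. Thus $\Delta(u)=0$ if and only if $G\ge1$ everywhere. Lipschitz constants below refer to the maximum norm.

**Lemma 1**

*(a) If $\Delta(u)<\infty$, then $\hat\phi$ is concave and nondecreasing. It is $\Lambda$-Lipschitz if $\phi$ is.*

*(b) In the variables $y=\log p$, the feasible set is convex, and $\sum_i\psi_i(\log\gamma_i)$ is concave whenever each $\psi_i$ is concave and nondecreasing.*

*(c) For each $c<\Delta(u)$ there are $q\ge2$ and $\bar s,z_0,\dots,z_{q-1}\in\mathbb R^K$ such that*

$$\sum_rz_r=0,\qquad \frac1q\sum_r\phi(\bar s+z_r)>\phi(\bar s)+c.\tag{1}$$

*Proof.* (a) The function $\hat\phi$ is the least concave majorant of $\phi$. As a supremum of averages of translates of $\phi$, it inherits the other two properties.

(b) Each $\log\gamma_i^k$ is an affine function of $y$ minus a log-sum-exp function, and $\sum_ke^{y_i^k}$ is convex.

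(c) Take a convex combination that witnesses a gap above $c$. Approximate its weights by multiples of $1/q$, repeat the points accordingly, and let $\bar s$ be their mean. The strict inequality survives because $\phi$ is continuous. ∎

Let $\bar\Delta=\frac1M\sum_i\Delta(u_i)$. Since $\phi_i\le\hat\phi_i\le\phi_i+\Delta(u_i)$, any maximizer of the ironed problem has loss at most $\bar\Delta$. By (b), the ironed problem is convex. In particular, when the ironed utilities are differentiable, every fixed point of the algorithms in [1], run with those utilities, has this guarantee.

## 3 Distributed Algorithms

Call two users *neighbors* if one hears the other. In a *$T$-round algorithm*, each user initially knows its utility, power set and noise, and the gains of the links at its transmitter and receiver. It also knows $M$ and a distinct identifier in $\{1,\dots,M\}$. Private and shared randomness are allowed. In each round, users send arbitrary messages to their neighbors and compute without restriction. After $T$ rounds, each user outputs a feasible power vector.

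Measuring interference and announcing prices each take one round. The model therefore covers pricing and iterative water-filling, as well as protocols with much richer messages.

### 3.1 The Ironed Pricing Algorithm

Suppose that each $\phi_i$ is $\Lambda$-Lipschitz and has a finite gap. To handle corners, fix $\varepsilon>0$, put $\rho=\varepsilon/(2\Lambda)$, and let $\psi_i(s)$ be the average of $\hat\phi_i$ over the cube $s+[-\rho,\rho]^K$.

**Algorithm 1** Ironed Pricing

1. *Initialization:* each user chooses any $p_i\in\mathcal P_i$. All users then perform steps 2 and 3 for $t=0,\dots,T-1$.
2. *Price Update:* user $i$ computes $w_i=\nabla\psi_i(\log\gamma_i)$ and announces $\pi_i^k=w_i^k/(n_i^k+I_i^k)$ on each channel.
3. *Power Update:* user $i$ computes
$$g_i^k=w_i^k-p_i^k\sum_{j\ne i}\pi_j^kh_{ij}^k,\qquad x_i\in\arg\max_{x\in\mathcal P_i}\sum_kg_i^k\log x^k,$$
and replaces $p_i$ by $p_i^{1-\alpha_t}x_i^{\alpha_t}$, where $\alpha_t=2/(t+2)$.

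The messages and channel knowledge are the same as in [1]. The number $g_i^k$ is the derivative of the user's ironed and smoothed surplus with respect to its log-power.

**Theorem 2** *Suppose that each $\phi_i$ is $\Lambda$-Lipschitz and $\bar\Delta<\infty$. For any $M$ and any gains, Algorithm 1 has loss at most $\bar\Delta+\varepsilon$ after*

$$T\ge 1+32K\Lambda^2D^2/\varepsilon^2+4\Lambda D^2/\varepsilon$$

*iterations.*

*Proof.* Each $\psi_i$ is concave, nondecreasing and $\Lambda$-Lipschitz, and $\hat\phi_i-\varepsilon/2\le\psi_i\le\hat\phi_i$. The uniform densities on the cubes centered at $s$ and $s'$ differ in $L^1$ by at most $K\|s-s'\|_\infty/\rho$. Hence

$$\|\nabla\psi_i(s)-\nabla\psi_i(s')\|_1\le\beta\|s-s'\|_\infty,\qquad\beta=2K\Lambda^2/\varepsilon .$$

Let $F(y)=\frac1M\sum_i\psi_i(\log\gamma_i)$, which is concave by Lemma 1. Differentiation gives $\partial F/\partial y_i^k=g_i^k/M$. So $\log x$ maximizes the linearization of $F$ over the feasible set.

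Consider the segment from $y$ to $\log x$, parametrized by $[0,1]$. Each coordinate moves with speed at most $D$. The first derivative of $\log\gamma_i^k$ is therefore at most $2D$ in absolute value. Its second derivative is minus the variance of a variable with values in $[-D,D]$, so it is at most $D^2$ in absolute value. The derivative of $F$ along the segment is thus Lipschitz with constant $C=(4\beta+\Lambda)D^2$.

Writing $E_t=\max F-F(y(t))$ and using concavity, we get

$$E_{t+1}\le(1-\alpha_t)E_t+C\alpha_t^2/2 .$$

By induction, $E_t\le2C/(t+2)$ for $t\ge1$, so $E_T\le\varepsilon/2$. Finally,

$$U(p(T))\ge F(y(T))-\bar\Delta\ge\max F-\bar\Delta-\varepsilon/2\ge U^*-\bar\Delta-\varepsilon.\qquad∎$$

### 3.2 A Matching Lower Bound

The next result shows that richer messages and greater computing power cannot improve this guarantee, for any utility.

**Theorem 3** *Let $u$ be any utility and let $c<\Delta(u)$. There are constants $q,d,D$ and $\kappa>0$ with the following property. For every sufficiently large multiple $M$ of $q$, every algorithm with $T\le\kappa\log M$ rounds has expected loss greater than $c$ on some $M$-user network. In this network all users have utility $u$, each has at most $2d$ neighbors, and the dynamic range is $D$.*

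We compare two networks that look the same locally. In the first, the users form a cycle of $q$ layers, and a coordinated choice of powers produces the SINRs in (1). In the second, interference averages out whatever the users do, and concavity of $u$ limits the average utility to about $\phi(\bar s)$.

*Proof.* Take $q,\bar s,z_r$ from Lemma 1(c), and let $3\varepsilon$ be the margin in (1). Choose $Y_r\in\mathbb R^K$, $r\in\mathbb Z_q$, with $Y_r-Y_{r+1}=z_r$. Put $a=\min_{r,k}e^{Y_r^k}$ and $b=K\max_{r,k}e^{Y_r^k}$. Every user has power set $\{p:p^k\ge a,\ \sum_kp^k\le b\}$, direct gains $e^{\bar s}$ and noise $\nu$. Thus we may take $D=\log(b/a)$.

*The two networks.* Let $\sigma_1,\dots,\sigma_d$ be permutations of a set $V$ of size $n=M/q$. Network $\mathcal N$ has users $(v,r)\in V\times\mathbb Z_q$. User $(v,r)$ hears $(\sigma_l(v),r+1)$ with gain $1/d$ on every channel, for each $l$. Repeated gains are added.

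The auxiliary network $\mathcal N_0$ has users $v\in V$, and $v$ hears each $\sigma_l(v)$ with gain $1/d$. We allow self-interference in $\mathcal N_0$, which is used only in the analysis.

In $\mathcal N$, give user $(v,r)$ the powers $e^{Y_r}$. Its log-SINR tends to $\bar s+z_r$ as $\nu\to0$. Fix $\nu>0$, independently of $d$ and $n$, so that

$$U^*(\mathcal N)\ge\phi(\bar s)+c+2\varepsilon.\tag{2}$$

*Choice of permutations.* Let $\eta>0$ be a constant specified below. Put $d=\lceil\eta^{-2}\rceil$ and $\kappa=1/(4\log(2d))$, and choose the permutations independently and uniformly. Hoeffding's bound, which also applies to sampling without replacement [15], shows that

$$\Big|\frac1d\sum_l|\sigma_l(S)\cap S'|-\frac{|S||S'|}n\Big|\le\eta n\tag{3}$$

fails for given $S,S'\subseteq V$ with probability at most $2e^{-2\eta^2dn}\le2e^{-2n}$. There are $4^n$ such pairs, so with probability tending to one, (3) holds for all of them.

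Call $v$ *good* if its radius-$(T+2)$ neighborhood in $\mathcal N_0$ is a tree, where loops and parallel edges count as cycles. Exploring this neighborhood exposes at most $Q=(2d)^{T+4}=O(n^{1/4})$ edges. The probability that one of them closes a cycle is $O(Q^2/n)=o(1)$. We may therefore fix permutations for which (3) always holds and all but $o(n)$ vertices are good.

*An upper bound in $\mathcal N_0$.* Take any feasible profile, and let $m^k$ be its average power on channel $k$. The vector $p^k/b$ is a convex combination of indicator vectors. Applying (3) to the set on which $I_v^k\ge m^k$, and to its complement, gives

$$\frac1n\sum_v|I_v^k-m^k|\le2\eta b .$$

The function $(p,I)\mapsto u(e^{\bar s}p/I)$ is Lipschitz on $[a,b]^{2K}$. Dropping the noise and then applying Jensen's inequality, we obtain

$$U(p)\le\frac1n\sum_vu\big(e^{\bar s}p_v/m\big)+C\eta\le\phi(\bar s)+C\eta,\tag{4}$$

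where $C$ is independent of $d$ and $n$. Choose $\eta$ so that $C\eta\le\varepsilon$.

*Comparison.* Assign the identifiers in $\mathcal N$ uniformly at random. Give $\mathcal N_0$ uniformly random distinct identifiers from $\{1,\dots,M\}$, and tell its users that the network size is $M$. Each user of $\mathcal N_0$ whose radius-$(T+1)$ neighborhood is a tree applies the algorithm's output rule to that neighborhood. The other users choose minimum power.

The map $(v,r)\mapsto v$ is a graph covering that preserves directions and gains. If $v$ is good, it is an isomorphism between the radius-$(T+2)$ neighborhoods. The outputs of $(v,r)$ and its interferers then have the same joint distribution as those of $v$ and its interferers.

Utilities are bounded on the feasible sets, so (4) shows that the expected average utility in $\mathcal N$ is at most $\phi(\bar s)+\varepsilon+o(1)$. The same bound holds for some fixed assignment of identifiers. Comparison with (2) completes the proof. ∎

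To combine the two theorems, let $\mathcal L_u(T,D)$ be the infimum, over $T$-round algorithms, of the worst expected loss on networks of any size with common utility $u$ and dynamic range at most $D$. For every utility with Lipschitz $\phi$,

$$\sup_D\ \inf_T\ \mathcal L_u(T,D)=\Delta(u).$$

## 4 Centralized Algorithms

We now allow a controller that knows every gain but must run in polynomial time. The utility is fixed and the network parameters are rational. In this section the total power budgets are chosen large enough to be inactive.

### 4.1 A Dichotomy for Smooth Utilities

**Theorem 4** *Let $u$ be twice continuously differentiable, and let all users have utility $u$. If $\Delta(u)=0$, then Problem P1 is convex in $\log p$. If $\Delta(u)>0$, there is $c>0$ such that finding a profile with loss at most $c$ is NP-hard. This holds even if each user hears at most two others and all parameters come from a fixed finite set.*

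*Proof.* The first statement is Lemma 1(b). For the second, choose $\bar s$ at which $H=\nabla^2\phi(\bar s)$ has largest eigenvalue $\lambda>0$. Among the corresponding eigenvectors, choose $v$ with minimal support. Any other such eigenvector supported within the support of $v$ is a multiple of $v$, since otherwise a linear combination would have smaller support. Let $B=\{x:|x_k|\le|v_k|\ \forall k\}$.

We reduce from Max-Cut in a cubic graph $(V,E)$. For some $c_1>0$, it is NP-hard to find a cut within $c_1|E|$ of the maximum [16].

*Vertices.* For each $a\in V$, create users $a^+$ and $a^-$ with direct gains $e^{\bar s}$. They hear only each other, with unit gain, and for now have no noise. Their log-powers are $\eta x$ and $\eta x'$ with $x,x'\in B$. Their total utility is

$$f_\eta(x,x')=\phi(\bar s+\eta(x-x'))+\phi(\bar s-\eta(x-x')).$$

As $\eta\to0$, the function $(f_\eta-2\phi(\bar s))/\eta^2$ and its gradient converge uniformly to $(x-x')^TH(x-x')$ and its gradient. Moreover,

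$$(x-x')^TH(x-x')\le\lambda\|x-x'\|_2^2\le4\lambda\|v\|_2^2 .$$

By the choice of $v$, equality holds throughout only at the corners $\pm(v,-v)$. The gradient there is $\pm4\lambda(v,-v)$, which points strictly outward in every coordinate that is not pinned.

Since $f_\eta$ is even, it follows that for each small $\eta$ these two corners are its only maximizers, and that for some $c_0=c_0(\eta)>0$,

$$f_\eta(x,x')\le\max f_\eta-c_0\,\mathrm{dist}\big((x,x'),\{\pm(v,-v)\}\big).\tag{5}$$

Near the corners this follows from convergence of the gradients, and elsewhere from uniform convergence. We call the two corners the *states* of $a$.

*Edges.* For each edge $\{a,b\}$, create two users with powers pinned at one, unit noise and direct gains $e^{\bar s}$. Nobody hears them. The first hears $a^+$ and $b^-$, and the second hears $a^-$ and $b^+$, all with gain $\tau$. As a function of its interference, such a user has utility $m(I)=\phi(\bar s-\log(1+I))$, and

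$$\nabla^2m(0)=H+\mathrm{diag}(\nabla\phi(\bar s))\succeq H .$$

Put $P^\pm=e^{\pm\eta v}$. When $a$ and $b$ are in opposite states, the total utility of the two edge users exceeds its value for equal states by

$$\begin{aligned}\omega&=m(2\tau P^+)+m(2\tau P^-)-2m(\tau P^++\tau P^-)\\&=\tau^2(P^+-P^-)^T\nabla^2m(0)(P^+-P^-)+o(\tau^2).\end{aligned}$$

Since $P^+-P^-=2\eta v+O(\eta^3)$, we have $\omega>0$ when $\eta$ is fixed small and $\tau$ is then taken small.

*Rounding.* Each vertex affects six edge users, whose utilities are $O(\tau)$-Lipschitz in its variables. By (5), for small $\tau$, moving a vertex to its nearest state never lowers the total utility. After all vertices have been moved, the total is a constant plus $\omega$ times the size of the cut defined by the states. Since $M=10|E|/3$, a sufficiently small constant loss gives a cut within $c_1|E|$ of the maximum.

Finally, restore a small positive noise and replace the finitely many parameters by nearby rationals. By uniform continuity, the effect per user can be made smaller than any prescribed constant. ∎

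The construction keeps all SINRs as close to $e^{\bar s}$ as desired. Thus, for the utilities in [1], a single point with $G<1$ inside the operating range causes hardness.

The theorem also applies when $K\ge2$ and $u=W(\sum_k\log(1+\gamma^k))$, for any smooth concave $W$ with $W'>0$. Indeed, $\phi$ then has positive curvature at $0$ in the direction $(1,-1,0,\dots,0)$. No fairness criterion of this form makes the multi-channel problem tractable, unless P = NP.

### 4.2 The Exact Threshold with Two or More Channels

Ironing loses at most $\sum_i\Delta(u_i)$ in total utility. We next show that no term of this bound can be lowered in polynomial time. The proof uses *auxiliary users* with utility

$$\theta f\Big(\sum_k\log\gamma^k\Big),\qquad f(t)=-2\log(1+e^{-t}),$$

where $\theta>0$ is a priority weight. This is a concave function of the high-SINR total rate, and its gap is zero. Note that $f$ is strictly concave and $f'(0)=1$.

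**Theorem 5** *Let $K\ge2$, let $u$ be any utility, and let $0\le c<\Delta(u)$. Consider networks in which $N$ users have utility $u$ and the rest are auxiliary users with polynomially bounded weight. It is NP-hard to find a profile whose total utility is within $cN$ of the maximum.*

We use the hardness of Label Cover [17, 18]. An instance is a left-regular bipartite graph with a map $\Pi_{vw}:[R]\to[R]$ on each edge. Labels $\ell_v,\ell_w$ satisfy the edge if $\Pi_{vw}(\ell_v)=\ell_w$. For every $\xi>0$ there is a constant $R$ for which it is NP-hard to distinguish satisfiable instances from those in which at most a fraction $\xi$ of the edges can be satisfied.

*Proof.* Take $\bar s,z_r$ satisfying (1). After a small perturbation, $e^{\bar s}$ and all $z_r/\log2$ are rational. Let $4\varepsilon$ be the margin in (1). The constant $\xi$ is chosen at the end.

*A linear system.* Introduce variables $x_{v,\ell}\in[0,1]$ for all vertices and labels, with the equations

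$$\sum_\ell x_{v,\ell}=1,\qquad x_{w,\ell'}=\sum_{\ell:\ \Pi_{vw}(\ell)=\ell'}x_{v,\ell}.\tag{6}$$

For each left vertex $v$, map $g:[R]\to\mathbb Z_q$ and channel $k$, add a variable

$$Z_{v,g}^k=-\frac1{\log2}\sum_\ell x_{v,\ell}\,z^k_{g(\ell)}.\tag{7}$$

Each equation has bounded size. After clearing denominators and introducing partial sums, it becomes a bounded number of equations $x+x'=x''$, with $x$ and $x''$ distinct variables. Constants are variables confined to a single point. Each remaining new variable is confined to a bounded interval with integer endpoints, large enough to impose no restriction. Add one further variable $o$, confined to $\{0\}$.

*Enforcing the system.* For each variable $x$ and channel $k$, create a *junction* $(x,k)$. This is a set of transmitters on channel $k$ whose base-2 log-powers are confined to the interval of $x$. To hear the junction is to receive their average power. Its *level* $X_{x,k}$ is the base-2 logarithm of that average, and lies in the same interval. We want the relations

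$$X_{x,1}-X_{o,1}+X_{o,k}-X_{x,k}=0\qquad(x\ne o,\ k\ge2),$$

and, for each equation $x+x'=x''$,

$$X_{x,1}-X_{x'',1}+X_{x',2}-X_{o,2}=0 .$$

Each relation has the form $X_A-X_B+X_{A'}-X_{B'}=0$, with $A\ne B$ on one channel and $A'\ne B'$ on another. Create two auxiliary users for it. One transmits in $A,A'$ and hears $B,B'$, and the other does the reverse. They have unit direct gains and, for now, no noise on these channels. On all other channels their SINRs are fixed at one. Every junction then contains a transmitter.

Let $S_e$ be the sum of the log-SINRs of auxiliary user $e$. For each transmitter in each junction, let $t$ be the logarithm of the ratio of its power to the junction's average. The level terms of the two users of a relation cancel, so $\sum_eS_e=\sum t$. Also $\sum(e^t-1)=0$ in each junction. Hence

$$\sum_e\big(f(0)-f(S_e)\big)=\sum_e\big(f(0)+S_e-f(S_e)\big)+\sum\big(e^t-1-t\big).\tag{8}$$

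Every term on the right is a nonnegative convex function that vanishes only at zero. A solution of the linear system makes (8) zero, if each transmitter uses its junction's level. Conversely, if (8) is small, then every $S_e$ and every $t$ is small, and so is the error in every relation.

*The users with utility $u$.* For each pair $(v,g)$, create a user with powers pinned at one, direct gains $e^{\bar s}$ and, for now, no noise. It hears junction $(Z_{v,g}^k,k)$ on channel $k$, and nobody hears it. When the relations hold, its log-SINR is

$$\bar s+\sum_\ell x_{v,\ell}\,z_{g(\ell)}.\tag{9}$$

Let $N$ be the number of these users, and put $\theta=C_0N$ for a large constant $C_0$. Now restore an inverse-polynomial noise, small enough to change the total utility by at most $\varepsilon N/2$. We continue to evaluate profiles without this noise.

*Decoding.* Suppose the instance is satisfiable. The indicators of a satisfying labeling solve (6), and they give the $N$ users average utility $\phi(\bar s)+c+4\varepsilon$. Now take any profile within $cN$ of the optimum. Since (8) is nonnegative, the $N$ users have average utility at least $\phi(\bar s)+3\varepsilon$.

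Their utilities are bounded, so (8) is $O(1/C_0)$. Read the variables from the levels on channel 1. For any fixed $\tau\in(0,1)$, a large enough $C_0$ ensures that (6) holds, and that the log-SINRs equal (9), up to errors of at most $\tau/2$. In particular, $\sum_\ell x_{v,\ell}\le2$. Each of the $N$ utilities is therefore at most $\phi(\bar s)+C_1$, where $C_1$ does not depend on $R$.

Call a left vertex *heavy* if some $x_{v,\ell}\ge\tau$. If $v$ is not heavy and $g$ is uniformly random, the sum in (9) has mean zero and second moment at most $2\tau\max_r\|z_r\|_2^2$. By Chebyshev's inequality and continuity, we can choose $\tau$, independently of $R$, so that the users of such a vertex average at most $\phi(\bar s)+\varepsilon$. At least a fraction $2\varepsilon/C_1$ of the left vertices must then be heavy.

Give each heavy vertex a label with $x_{v,\ell}\ge\tau$. At each neighbor $w$, the image of that label has value at least $\tau/2$, and at most $4/\tau$ labels of $w$ have such a value. Choosing the best label at each right vertex therefore satisfies at least a fraction $\varepsilon\tau/(2C_1)$ of the edges. Taking $\xi$ smaller than this completes the reduction. ∎

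## 5 Rate Utilities

We now take $K=1$ and $u(\gamma)=\log(1+\gamma)$. Here $\phi$ is convex and $\Delta(u)=\infty$. By Theorem 3, no finite distributed guarantee holds uniformly over all dynamic ranges. We consider two restrictions on the SINRs. In both, the best guarantee is attained by optimizing the logarithmic utility in place of the rate.

### 5.1 Bounded SINRs

**Corollary 6** *Let $S>1$, and consider networks in which every feasible profile has all SINRs in $[1/S,S]$. Put*

$$\Delta_S=\log\frac{1+S}{2\sqrt S}.$$

*Algorithm 1 with logarithmic utilities loses at most $\Delta_S+\varepsilon$ in rate per user, in a number of rounds that depends only on $S$ and $\varepsilon$. Guaranteeing any constant loss below $\Delta_S$ requires $\Omega(\log M)$ rounds.*

*Proof.* On $|s|\le\log S$, the function $\phi(s)-s/2=\log(2\cosh(s/2))$ varies by exactly $\Delta_S$. The proof of Theorem 2 therefore applies with $\psi_i(s)=s/2+\log2+\Delta_S$. The SINR restriction forces $D\le2\log S$.

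For the converse, use the proof of Theorem 3 with $q=2$, $\bar s=0$, $z_0=-z_1=z$ and $Y_0=-Y_1=z/2$, where $0<z<\log S$. For small noise, all feasible SINRs lie in $[1/S,S]$. The gain $\frac12(\phi(z)+\phi(-z))-\phi(0)=\log\cosh(z/2)$ tends to $\Delta_S$ as $z\to\log S$. ∎

Pricing with the true rates does not have this guarantee. Take $S>4$, unit direct gains, powers in $[1,S]$, and vanishing noise. Let a central user hear the average of four others, each of which hears the center with unit gain. Put the center at power $S$ and the others at power 1.

The derivatives of the total rate in the log-powers are $(S-4)/(S+1)>0$ for the center and $(1-S/4)/(S+1)<0$ for the others. This is a Kuhn-Tucker point, and hence a fixed point of pricing [1, Lemma 2]. The opposite corner is better by $\frac35\log S$ per user, whereas $\Delta_S<\frac12\log S$.

### 5.2 A Minimum SINR

Fix a rational $\gamma_0>0$ and consider

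$$\max\ \frac1M\sum_i\log(1+\gamma_i)\quad\text{subject to}\quad p_i\in\mathcal P_i,\ \ \gamma_i\ge\gamma_0\ \ \forall i.\tag{P2}$$

Put $\delta=\log(1+1/\gamma_0)$. On the feasible set, $\log\gamma_i\le\log(1+\gamma_i)\le\log\gamma_i+\delta$. The high-SINR approximation, which is a geometric program [6], thus has loss at most $\delta$. At $\gamma_0=0$ dB this is one bit per user.

The same constant is the gap of the utility $\min\{\log(1+\gamma),\ \log\gamma+\delta\}$, which replaces the SINR constraint by a penalty and irons to $\log\gamma+\delta$. For that utility, Theorems 2 and 3 show that $\delta$ is the exact distributed limit. We now prove a centralized limit for Problem P2, with no auxiliary users. We keep the Unique Games Conjecture [19] as a hypothesis, although a proof has recently been announced [20].

**Theorem 7** *Assume the Unique Games Conjecture and P $\ne$ NP. For every $c<\delta$, no polynomial-time algorithm has loss at most $c$ on all feasible instances of Problem P2. This holds even if the number of neighbors of each user is bounded by an absolute constant.*

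We use the following consequence of the conjecture [21, 22]. Fix $q\ge2$, $\varrho\in(0,1)$ and $\eta>0$. For systems of equations $x_w-x_v=c_{vw}\pmod q$, it is NP-hard to distinguish a satisfiable fraction of at least $\varrho+(1-\varrho)/q-\eta$ from one of at most $q\Pr[X\ge t,X'\ge t]+\eta$. Here $X,X'$ are $\varrho$-correlated standard Gaussians and $\Pr[X\ge t]=1/q$.

For fixed $q$, the probability $\Pr[X\ge t>X']$ is of order $\sqrt{1-\varrho}$. So for all small $\zeta$, it is NP-hard to distinguish a minimum violated fraction of at most $\zeta$ from one of $\Omega_q(\sqrt\zeta)$.

We may assume bounded degree. Remove weights by repeating equations. Then replace each variable by one copy per occurrence, and join the copies by equality constraints along a bounded-degree graph of edge expansion at least one [23]. This last step preserves the minimum number of violations.

Represent each equation by two opposite arcs with opposite shifts. Add loops of shift zero, at least one at each vertex, so that all in-degrees and out-degrees equal an absolute constant $d$. On $n_0$ vertices, it is then NP-hard to distinguish at most $\zeta n_0$ violations from $\Omega_q(\sqrt\zeta)\,n_0$.

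*Proof of Theorem 7.* Suppose an algorithm has loss at most $c$, where $0\le c<\delta$. Put $\varepsilon=(\delta-c)/5$, and choose a prime $q$ with $(\delta+\log2)/q\le\varepsilon$. Constants below may depend on $q,d,\varepsilon,\gamma_0$, but not on $\zeta$. We show how to label a constant fraction of the vertices with few violations, and then recurse. The recursion follows an idea of Trevisan [24].

*The network.* Take a system on $n$ vertices with an assignment $x$ that violates at most $m$ equations. Let $B$ be a power of two such that $L=\log B$ satisfies

$$L_0\le L\le2\kappa n/m,\qquad\kappa=\varepsilon/(8d^{q+1}),\tag{10}$$

where $L_0$ is a large constant. The users are the pairs $(v,r)$ with $r\in\mathbb Z_q$. Each has power in $[1,B^{q-1}]$, unit noise and direct gain $\gamma_0(B+1)$. For every arc $v\to w$, user $(v,r)$ hears $(w,r+c_{vw}+1)$ with gain $1/d$. A user meets its SINR constraint whenever none of its interferers has more than $B$ times its power. In particular, equal powers are feasible.

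*A good profile.* Start with the log-powers $y_{v,r}=L\cdot((r-x_v)\bmod q)$. Along a satisfied arc, an interferer's log-power exceeds the listener's by at most $L$. To repair the other arcs, put

$$y'_i=\max\,(y_{i_\ell}-\ell L),$$

where the maximum is over paths $i=i_0,\dots,i_\ell$, $\ell\ge0$, in which each user hears the next. Then $y'\in[0,(q-1)L]$, and $y'_j\le y'_i+L$ whenever $i$ hears $j$. So $y'$ is feasible.

Only paths with $\ell<q$ matter. If $v$ is at distance more than $q$ from all violated equations, its users and their interferers are therefore unchanged. One of its users then has SINR at least $\gamma_0B^q/2$, and the rest have SINR at least $\gamma_0$. Their average rate is at least $\log(\gamma_0B)+\delta-\varepsilon$.

There are at most $2d^{q+1}m$ other vertices. Rates are nonnegative, so for large $L_0$ each of these falls short of that average by at most $2L$. By (10), the optimum is at least $\log(\gamma_0B)+\delta-2\varepsilon$. The algorithm thus returns a profile with

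$$U\ge\log(\gamma_0B)+3\varepsilon.\tag{11}$$

*Structure of the returned profile.* From now on, $y$ denotes the log-powers of this profile. For each user $i$, let $\bar y_i$ be the mean of the log-powers of its $d$ interferers, and let $o_i$ be their maximum minus their minimum. Put

$$\Gamma_i=\log I_i-\bar y_i\ \ge\ \max\{0,\ o_i/d-\log d\},\qquad b_i=\log(1+1/\gamma_i)\le\delta .$$

Regularity gives $\sum_i\bar y_i=\sum_iy_i$. Dropping the noise in $\log\gamma_i$, we obtain

$$U\le\log(\gamma_0B)+1/B+\mathrm{avg}(b_i)-\mathrm{avg}(\Gamma_i).$$

Take $L_0$ large enough that $1/B\le\varepsilon$. Then (11) implies $\mathrm{avg}(b_i)\ge2\varepsilon$ and $\mathrm{avg}(\Gamma_i)\le\delta$. In particular,

$$\mathrm{avg}(o_i)\le C_1=d(\delta+\log d).\tag{12}$$

At least a fraction $\varepsilon/\delta$ of the users have $b_i\ge\varepsilon$, and hence $\gamma_i\le1/\varepsilon$. Since all powers are at least one, each such user hears some $j$ with

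$$y_j-y_i\ge L+\log(\varepsilon\gamma_0/2)\ge L/2 .$$

By (12), at most a fraction $4C_1/L\le\varepsilon/(2\delta)$ of the users have $o_i>L/4$. Because of the loops, $(v,r)$ always hears $(v,r+1)$. Consequently, at least a fraction $\varepsilon/(2\delta)$ of the vertices $v$ have some $r$ with $y_{v,r+1}-y_{v,r}\ge L/4$.

*A partial assignment.* Choose $t$ uniformly in $[0,qL]$ and put $A_v=\{r:y_{v,r}>t\}$. Let $V'$ be the set of vertices for which $A_v$ is neither empty nor all of $\mathbb Z_q$. With $\beta=\varepsilon/(16q\delta)$, we have $\mathbb E|V'|\ge2\beta n$. Hence $|V'|\ge\beta n$ with probability at least $\beta$.

Call an arc $v\to w$ *broken* if $A_w\ne A_v+c_{vw}$. User $(v,r-1)$ hears both $(v,r)$ and $(w,r+c_{vw})$. The arc is therefore broken with probability at most $\sum_ro_{v,r}/(qL)$. By (12), the expected number of broken arcs is at most $dC_1n/L$.

By Markov's inequality, some threshold gives both $|V'|\ge\beta n$ and at most $C_2n/L$ broken arcs, where $C_2=2dC_1/\beta$. We find it by trying all thresholds.

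Since $q$ is prime, translation acts freely on the nonempty proper subsets of $\mathbb Z_q$. Fix a representative of each orbit, and label $v\in V'$ by the unique shift that takes the representative to $A_v$. An unbroken arc that starts in $V'$ also ends in $V'$, and its equation is satisfied. So all but $C_2n/L$ of the equations touching $V'$ lie within $V'$ and are satisfied.

*Recursion.* Start with $n_0$ vertices and $m=\zeta n_0$. While the current number of vertices satisfies $n\ge L_0m/\kappa$, apply the procedure with $\kappa n/m\le L\le2\kappa n/m$. Then delete $V'$, and replace each arc from a remaining vertex into $V'$ by a loop of shift zero. The remaining system is regular and still has an assignment with at most $m$ violations.

Each step gives up at most $C_2m/\kappa$ equations and removes at least a fraction $\beta$ of the vertices. There are thus $O(\log(1/\zeta))$ steps, and the vertices left at the end touch $O(m)$ equations. Since $L\le2\kappa/\zeta$ throughout, the procedure runs in polynomial time for fixed $\zeta$.

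The result is an assignment with $O(\zeta\log(1/\zeta))\,n_0$ violations. For small $\zeta$ this is below the $\Omega_q(\sqrt\zeta)\,n_0$ violations of a negative instance. We can therefore distinguish the two cases in polynomial time, a contradiction. ∎

## 6 Conclusions

For concave utilities that are Lipschitz in log-SINR, the gap to the concave envelope is the exact worst-case loss of distributed power control whose number of rounds may depend on the dynamic range but not on the network size. One price per user and channel in each round suffices to approach it, provided the prices come from the ironed utility. For smooth utilities, a relative risk aversion of one is also the boundary between convex and NP-hard power control.

The lower bounds use worst-case gains and do not apply directly to networks restricted by geometric path loss. The exact centralized threshold for a general utility uses at least two channels and heavily weighted auxiliary users. With identical users, we have determined it only for rates with a minimum SINR, and the general case remains open.
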